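# Combining Linear Algebra with Simulation: Matching Bounds on the Number of States Needed to Compute Stationary Expectations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how accurately a stationary expectation can be computed from the transition probabilities and rewards at $N$ states. Consider an irreducible chain on a countable state space whose return time has a finite $p$th moment, where $1<p<\infty$. We measure error relative to the $L^p$ norm of the centered cycle reward. For each such chain, and for $N$ beyond an explicit threshold, we identify the smallest error that can be guaranteed for all rewards, up to factors in $N$ and in the error that depend only on $p$. This error is attained by a combination of simulation and linear algebra that finds its own "center," draws $O(N)$ random transitions, and uses $O(N^3)$ arithmetic operations. The lower bound holds even for algorithms that are given the whole transition matrix.

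## 1 INTRODUCTION

We study how many states of a Markov chain must be examined in order to compute the stationary expectation $\pi r$ of a reward $r$. When the state space is very large or infinite, any computation sees only a small part of it. Truncation methods solve linear equations on a chosen finite set, while simulation lets the chain decide which states are seen.

The COSIMLA algorithm of (Zheng, Infanger, and Glynn 2022) does both. It treats a finite "center" by linear algebra and simulates the excursions that leave it. The main result there is that, for a fixed center and under a variance condition, the estimator converges at the square root rate and is at least as efficient as the time average. (That comparison needs a small correction, which we give in Remark 1.) The method is extended to finite regeneration sets in (Glynn and Zheng 2023). It remains to ask how the center should be found, how large the gain can be, and whether another algorithm could gain more.

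We answer these questions in the following model. To *evaluate* a state $x$ is to learn $r(x)$ and the row $P(x,\cdot)$ of the transition matrix. Fix a state $z$, and let $V$ be the set of states visited during one cycle from $z$ back to $z$. For $1<p<\infty$, put $a=\min\{1,p/(2p-2)\}$ and

$$
\Phi(N)=\inf_{A\ni z,\ |A|\le N}\left(\mathbb E\min\left\{\frac{|V\setminus A|}{N},1\right\}^{a}\right)^{1-1/p}. \tag{1}
$$

Let $\tau$ be the cycle length and $Z$ the centered cycle reward. Suppose that $\mathbb E\tau^p<\infty$ and that $N$ is beyond an explicit threshold. We give an algorithm that evaluates $O(N)$ states and has error $O(\Phi(N))\|Z\|_p/\mathbb E\tau$ with probability at least $4/5$ (Theorem 1). Conversely, for every such chain, no algorithm evaluating a small fixed multiple of $N$ states can guarantee a smaller order of error for all rewards (Theorem 2).

For large $N$, the upper bound requires only positive recurrence, $\pi|r|<\infty$ and $\|Z\|_p<\infty$. When $p=2$, it replaces the squared error $v^2/N$ of the time average by a universal multiple of $v^2\bar\pi(N)/N$. Here $\bar\pi(N)\to0$ is the stationary mass outside the best center of size $N$. When $p<2$, the bound covers infinite variance. When $p>2$, there are chains on which it improves on the original COSIMLA by a power of $N$, whichever center of comparable size is used. As in the original efficiency comparison, the linear algebra is not charged to the budget.

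Several ingredients have precedents. Using absorbing chain calculations to skip over explored states is familiar in kinetic Monte Carlo (Novotny 1995; Boulougouris and Theodorou 2007). Random termination with reweighting is the classical Russian roulette; see also (Rhee and Glynn 2015). Rates faster than the square root rate are proved in (Weare and Webber 2023) for linear systems with an $\ell^1$ contraction, in terms of the decay of the solution. For the mean of a $p$-summable sequence, the optimal randomized rate $N^{-1+1/\min(p,2)}$ is known; see the survey (Heinrich and Novak 2002). That is essentially the case in which each cycle visits one uniformly chosen state besides $z$, and our lower bound uses the random inputs customary in that literature. The new difficulty is to construct such inputs for an arbitrary chain, whose cycles overlap and revisit states.

Section 2 presents the algorithm and bounds its error, and Section 3 proves the lower bound. Section 4 treats stationary distributions and Markov jump processes. Section 5 gives examples.

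## 2 ADAPTIVE COSIMLA FOR MARKOV CHAIN STATIONARY EXPECTATIONS

Let $X=(X_j:j\ge0)$ be an irreducible recurrent Markov chain on a countable set $S$, with transition matrix $P$. Unless otherwise indicated, $X_0=z$. Put $\tau=\inf\{j\ge1:X_j=z\}$ and $V=\{X_0,\dots,X_{\tau-1}\}$. For $f:S\to\mathbb R$, set

$$
Y(f)=\sum_{j=0}^{\tau-1}f(X_j),\qquad \kappa(f)=\mathbb EY(f).
$$

Let $e\equiv1$. If $X$ is positive recurrent and $\pi|r|<\infty$, then $\alpha=\pi r$ equals $\kappa(r)/\kappa(e)$; see (Norris 1997). In that case we write

$$
Z(r)=Y(r-\alpha e),\qquad \beta=\|\tau\|_p/\mathbb E\tau .
$$

Fix $p\in(1,\infty)$ and an integer $N\ge1$. Put $s=\min(p,2)$, so that $a(1-1/p)=1-1/s$. For a finite set $A\ni z$, define

$$
\psi(k)=\min(k/N,1)^a,\quad R_A=|V\setminus A|,\quad F(A)=\mathbb E\psi(R_A),\quad \eta(A)=\mathbb P(R_A\ge1).
$$

Let $\varphi$ be the infimum of $F(A)$ over $|A|\le N$, so that $\Phi(N)=\varphi^{1-1/p}$.

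There is a set $A^*\ni z$ with $|A^*|\le N$ and $F(A^*)\le2\varphi$. If $|S|\le N$, take $A^*=S$. Otherwise $\varphi>0$, because every admissible $A$ omits one of any $N+1$ fixed states, and each state lies in $V$ with positive probability. The algorithm does not know $A^*$.

We begin with the linear algebra. For a finite set $D\ni z$, let $B_D(x,y)=P(x,y)I(y\ne z)$ for $x,y\in D$. Recurrence implies that $M_D=(I-B_D)^{-1}=\sum_jB_D^j$ exists. Let $\sigma$ be the first positive time at which $X$ lies in $D^c\cup\{z\}$. For $x\in D$ and $y\in D^c\cup\{z\}$, the Markov property gives

$$
H_D(x,y):=\mathbb P_x(X_\sigma=y)=\sum_{w\in D}M_D(x,w)P(w,y)
$$

and, when $H_D(x,y)>0$,

$$
g_D(x,y):=\mathbb E_x\Big[\sum_{j<\sigma}f(X_j)\,\Big|\,X_\sigma=y\Big]=\sum_{w\in D}M_D(x,w)f(w)\frac{H_D(w,y)}{H_D(x,y)}.
$$

In particular, we can compute $\eta(A)=1-H_A(z,z)$ and $\mathbb E[Y(f);R_A=0]=H_A(z,z)g_A(z,z)$ once the states of $A$ have been evaluated. The last product is read as zero if $H_A(z,z)=0$.

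We next describe the simulation. Let $K$ be a random variable (rv) on $\{1,\dots,N\}$ with

$$
q(k):=\mathbb P(K\ge k)=k^a-(k-1)^a,\qquad 1\le k\le N .
$$

This is a valid tail function because $a\le1$. Summing it gives

$$
\mathbb E\min(K,k)=N^a\psi(k),\qquad k=0,1,2,\dots \tag{2}
$$

Suppose that $\eta(A)>0$. An *excursion from $A$* starts with a fresh copy of $K$, with $W_0=z$ and $D_0=A$. Draw $W_1$ from $H_A(z,\cdot)$, conditioned to differ from $z$. Then, for $k=1,2,\dots$, proceed as follows.

- If $W_k=z$, stop and call the excursion *complete*.
- If $W_k\ne z$ and $k>K$, abandon the excursion.
- Otherwise evaluate $W_k$, put $D_k=D_{k-1}\cup\{W_k\}$, and draw $W_{k+1}$ from $H_{D_k}(W_k,\cdot)$.

By the strong Markov property, we may regard $W_1,W_2,\dots$ as the states of $V\setminus A$, in order of first visit, for a cycle conditioned on $R_A\ge1$ and independent of $K$. The excursion evaluates $\Delta=\min(K,R_A)$ states, and it is complete exactly when $R_A\le K$. Set

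$$
G(f)=\frac{1}{q(R_A)}\sum_{k=0}^{R_A}g_{D_k}(W_k,W_{k+1}) \tag{3}
$$

for a complete excursion, and $G(f)=0$ otherwise. The sum in (3) is the conditional expectation of $Y(f)$ given the sequence $(W_1,\dots,W_{R_A+1})$.

Our algorithm, *adaptive COSIMLA*, has two stages.

1. Start from $A=\{z\}$. While $|A|\le40N$ and $\eta(A)>0$, run an excursion from $A$ and add to $A$ the states that it evaluates.
2. Hold $A$ fixed. Run independent excursions from $A$ until the sum of their $\Delta$'s first reaches or exceeds $20N$. If this takes $n$ excursions, return
$$
\hat\kappa(f)=\mathbb E[Y(f);R_A=0]+\frac{\eta(A)}{n}\sum_{i=1}^nG_i(f).
$$

If $\eta(A)=0$, the first term equals $\kappa(f)$ and no excursions are run in Stage 2. We estimate $\alpha$ by $\hat\alpha=\hat\kappa(r)/\hat\kappa(e)$, or by $0$ if the denominator vanishes.

Since $1\le\Delta\le N$, the two stages evaluate at most $41N+21N=62N$ states. An excursion draws $\Delta+1\le2\Delta$ transitions. Adding one state to $D$ changes $M_D$ by a bordering update, at a cost of $O(N^2)$ operations, and the required values of $H_D$ and $g_D$ cost the same. To draw from $H_D(x,\cdot)$, choose $w$ with probability $M_D(x,w)P(w,D^c\cup\{z\})$ and then sample from row $w$ restricted to $D^c\cup\{z\}$. Hence the arithmetic for a given reward is $O(N^3)$, apart from reading and sampling rows.

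We now show that Stage 1 finds a center almost as good as $A^*$. Let $A_0,A_1,\dots$ be the successive centers. Let $\Delta_i$ be the number of states added to $A_i$, and let $\Delta_i'$ be the number of these lying outside $A^*$. Since $\Delta_i'\le\min(K,R_{A^*})$, equation (2) gives

$$
\mathbb E[\Delta_i\mid A_0,\dots,A_i]=\frac{N^aF(A_i)}{\eta(A_i)},\qquad
\mathbb E[\Delta_i'\mid A_0,\dots,A_i]\le\frac{N^aF(A^*)}{\eta(A_i)} .
$$

Let $J$ be the first index at which either Stage 1 stops or $F(A_J)\le2F(A^*)$. For $i<J$, the second conditional mean is at most half of the first. Each state of $A^*$ is added at most once, so

$$
\mathbb E(|A_J|-1)=\mathbb E\sum_{i<J}\Delta_i\le2\,\mathbb E\sum_{i<J}(\Delta_i-\Delta_i')\le2N .
$$

Suppose that the final center $A$ has $F(A)>2F(A^*)$. Then $A=A_J$, because $F(A_i)$ is nonincreasing. Also $\eta(A)>0$, so $|A_J|-1\ge40N$. By Markov's inequality, the final center therefore satisfies

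$$
\mathbb P\big(F(A)\le4\varphi\big)\ge19/20 . \tag{4}
$$

For Stage 2, condition on $A$ and write $F,\eta,R,Y,G$ for $F(A),\eta(A),R_A,Y(f),G(f)$. Assume that $\eta>0$ and $\|Y\|_p<\infty$. From (3), $\eta\,\mathbb EG=\mathbb E[Y;1\le R\le N]$. Since $\mathbb P(R>N)\le F$, Hölder's inequality gives

$$
\big|\mathbb E[Y;R=0]+\eta\,\mathbb EG-\kappa(f)\big|\le F^{1-1/p}\|Y\|_p . \tag{5}
$$

Extend the excursions to an infinite independent and identically distributed (iid) sequence. Put $\mu=\mathbb E\Delta=N^aF/\eta$ and $n_0=\lceil N/\mu\rceil$. If $n<n_0$, then the first $n_0-1$ values of $\Delta$ sum to at least $20N$. That sum has mean less than $N$, so

$$
\mathbb P(n<n_0)\le1/20 . \tag{6}
$$

The conditional Jensen inequality and the bound $\eta/n_0\le FN^{a-1}$ yield

$$
\eta^sn_0^{1-s}\,\mathbb E|G|^s\le F^{s-1}\,\mathbb E\Big[|Y|^s\big(N^{1-a}q(R)\big)^{1-s};\,1\le R\le N\Big].
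$$

If $p\le2$, then $a=1$ and $q\equiv1$, so the right side is at most $F^{p-1}\|Y\|_p^p$. If $p>2$, then $q(k)\ge ak^{a-1}\ge k^{a-1}/2$ and $(1-a)/a=1-2/p$. Thus $(N^{1-a}q(R))^{-1}\le2\psi(R)^{1-2/p}$, and Hölder's inequality bounds the right side by $2F^{2-2/p}\|Y\|_p^2$. In both cases,

$$
\eta^sn_0^{1-s}\,\mathbb E|G|^s\le2\big(F^{1-1/p}\|Y\|_p\big)^s . \tag{7}
$$

We use the inequality of (von Bahr and Esseen 1965): independent mean zero rv's $\chi_i$ satisfy

$$
\mathbb E\Big|\sum_i\chi_i\Big|^s\le2\sum_i\mathbb E|\chi_i|^s,\qquad 1\le s\le2 . \tag{8}
$$

The sample means $\bar G_k$ form a reverse martingale, and $\mathbb E|G-\mathbb EG|^s\le4\mathbb E|G|^s$. Doob's maximal inequality, (7) and (8) therefore give, for $x>0$,

$$
\mathbb P\Big(\sup_{k\ge n_0}\eta|\bar G_k-\mathbb EG|>x\Big)\le16\big(F^{1-1/p}\|Y\|_p/x\big)^s .
$$

So the supremum is at most $320F^{1-1/p}\|Y\|_p$ with probability at least $19/20$. Together with (4), (5) and (6), this gives

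$$
|\hat\kappa(f)-\kappa(f)|\le321(4\varphi)^{1-1/p}\|Y(f)\|_p\le1300\,\Phi(N)\|Y(f)\|_p . \tag{9}
$$

The events in (4) and (6) do not involve $f$. Hence, for any two given functions, the event in (4) and both instances of (9) hold together with probability at least $4/5$.

Finally, suppose that $X$ is positive recurrent. By linearity,

$$
\hat\alpha-\alpha=\hat\kappa(r-\alpha e)/\hat\kappa(e),
$$

and $\kappa(r-\alpha e)=0$. Inequality (9) controls the numerator. If $2600\beta\Phi(N)\le1$, then (9) with $f=e$ gives $\hat\kappa(e)\ge\mathbb E\tau/2$.

For large $N$, the denominator can be controlled even if $\beta=\infty$. Let $\bar\pi(N)=\inf\{\pi(A^c):z\in A,\ |A|\le N\}$, which tends to zero. Since $N^a\psi(R_A)\le R_A$ and $\mathbb ER_A\le\pi(A^c)\mathbb E\tau$, we have

$$
N^a\varphi\le\bar\pi(N)\,\mathbb E\tau . \tag{10}
$$

On the event in (4), it follows that $\eta(A)\le N^aF(A)\le4\bar\pi(N)\mathbb E\tau$. As $\tau$ is integrable, $\hat\kappa(e)\ge\mathbb E[\tau;R_A=0]\ge\mathbb E\tau/2$ once $N$ is large enough. We have proved the following.

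**Theorem 1** *Let $X$ be irreducible and recurrent, let $1<p<\infty$, and let $N\ge1$. Adaptive COSIMLA evaluates at most $62N$ states and draws at most $124N$ transitions.*

*(a) If $\|Y(f)\|_p<\infty$, then $|\hat\kappa(f)-\kappa(f)|\le1300\,\Phi(N)\|Y(f)\|_p$ with probability at least $4/5$.*

*(b) Suppose that $X$ is positive recurrent, $\pi|r|<\infty$ and $\|Z(r)\|_p<\infty$. If $\beta<\infty$ and $2600\beta\Phi(N)\le1$, then*

$$
\mathbb P\left(|\hat\alpha-\pi r|\le2600\,\Phi(N)\frac{\|Z(r)\|_p}{\mathbb E\tau}\right)\ge\frac45 .
$$

*Whether or not $\beta$ is finite, this also holds for all $N\ge N_0$, where $N_0$ depends only on $P$, $z$ and $p$.*

By (10), $\Phi(N)=o(N^{-(1-1/s)})$ for every positive recurrent chain. For $p=2$, the error bound in (b) is at most $2600\,v\sqrt{\bar\pi(N)/N}$, where $v^2=\mathbb EZ(r)^2/\mathbb E\tau$ is the variance constant of the time average. The algorithm is the same for all $p\le2$. Taking the median of $O(\log(1/\delta))$ independent runs reduces the failure probability to $\delta$.

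**Remark 1** The estimator of (Zheng, Infanger, and Glynn 2022) averages only the reward earned after the first exit time $T$ from $A$. Without a further term, it can be less efficient than the time average.

For example, let $z$ move to each of $z,x_1,x_2$ with probability $1/3$, and let $x_i\to y_i\to z$ deterministically. Put $r(z)=1$, $r(x_1)=r(y_2)=2$ and $r(x_2)=r(y_1)=0$. Then $Z(r)=0$, so $v^2=0$. With $A=\{z,x_1,x_2\}$, however, the centered reward after exit is $\pm1$, and the original estimator has positive asymptotic variance.

Adding $g_A(z,X_T)$ to each observation repairs this. With $f=r-\alpha e$, the observation becomes the conditional expectation of $Z(r)$ given the path after exit. The product of the mean work per excursion and the asymptotic variance is then at most

$$
\mathbb E[\tau-T;T<\tau]\;\mathbb E[Z(r)^2;T<\tau]/(\mathbb E\tau)^2\le v^2 .
$$

## 3 A MATCHING LOWER BOUND FOR MARKOV CHAIN STATIONARY EXPECTATIONS

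We now consider algorithms that know $P$ entirely but learn the reward only at the states they evaluate. They may be randomized, may choose any states adaptively, and may perform unlimited computation. Truncation, ordinary simulation and the earlier forms of COSIMLA all belong to this class.

The proof constructs weights on the states of a cycle, converts them into deterministic weights on $S$, and uses these to define two random rewards that are hard to distinguish. Below, $C_p$ and $C_t$ denote constants that depend only on their subscripts and may change from line to line.

We first prove the inequality that permits the conversion. For $x\ne z$, let $T_x$ be the hitting time of $x$, and let $L_x$ be the number of visits to $x$ in the cycle. Put

$$
h(x)=\mathbb P(x\in V),\qquad \nu(x)=\mathbb EL_x,\qquad \zeta_x=h(x)L_x/\nu(x).
$$

Let $(\mathcal F_j)$ be the natural filtration. On $\{x\in V\}$ and given $\mathcal F_{T_x}$, the rv $L_x$ is geometric with mean $\nu(x)/h(x)\ge1$. Hence $\zeta_x$ is conditionally stochastically dominated by $1+\mathcal E$, where $\mathcal E$ is a standard exponential rv.

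Let $D\subseteq S\setminus\{z\}$ be finite. For $x\in D$, let $u_x$ be a bounded nonnegative function of the cycle that vanishes when $x\notin V$. Put $U_x=L_x\,\mathbb Eu_x/\nu(x)$. We claim that

$$
\Big\|\sum_{x\in D}U_x^i\Big\|_t\le C_t\Big\|\sum_{x\in D}u_x^i\Big\|_t,\qquad i\in\{1,2\},\quad 1\le t<\infty . \tag{11}
$$

We shall use the dual form of Doob's inequality (Burkholder, Davis, and Gundy 1972). For any filtration $(\mathcal G_j)$ and any nonnegative rv's $\chi_j$, not necessarily adapted,

$$
\Big\|\sum_j\mathbb E[\chi_j\mid\mathcal G_j]\Big\|_t\le t\,\Big\|\sum_j\chi_j\Big\|_t . \tag{12}
$$

Define

$$
c(x)=\mathbb E[u_x^i\mid x\in V],\qquad \Gamma=\sum_{x\in D\cap V}c(x),\qquad w_x=I(x\in V)\,\mathbb E[u_x^i\mid\mathcal F_{T_x}].
$$

Applying (12) to $(\mathcal F_j)$ and $\chi_j=\sum_xu_x^iI(T_x=j<\tau)$ gives $\|\sum_xw_x\|_t\le t\|\sum_xu_x^i\|_t$.

Next, read the cycle backwards. Let $\mathcal G_j$ be generated by $X_{\max(\tau-k,0)}$ for $0\le k\le j$, and let $T_x'$ be the first time at which this reversed path visits $x$. An atom of $\mathcal G_j$ contained in $\{T_x'=j\}$ says that $x\in V$ and that $(X_{T_x},\dots,X_\tau)$ ends with a specified string starting at $x$. Given $x\in V$, this event is independent of $w_x$, by the strong Markov property. Therefore

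$$
\mathbb E[w_xI(T_x'=j)\mid\mathcal G_j]=c(x)I(T_x'=j).
$$

A second application of (12), now with $\chi_j=\sum_xw_xI(T_x'=j)$, gives

$$
\|\Gamma\|_t\le t^2\Big\|\sum_xu_x^i\Big\|_t . \tag{13}
$$

It remains to account for repeated visits. By Jensen's inequality, $U_x^i\le c(x)\zeta_x^i$. In the following sums, $x$ ranges over the states of $D\cap V$ with $c(x)>0$. Let $\Gamma_x$ be the sum of $c(y)$ over those $y\in D$ with $T_y\le T_x$. Put $\Xi=\sum_xc(x)\zeta_x^{2ti}\Gamma_x^{t-1}$. Since $\Gamma_x$ is $\mathcal F_{T_x}$-measurable and is at most $\Gamma$,

$$
\mathbb E\,\Xi\le\mathbb E(1+\mathcal E)^{4t}\;\mathbb E\Gamma^t .
$$

Let $\gamma=(t-1)/(2t-1)<1/2$. Ordering the states by first visit shows that

$$
\sum_xc(x)\Gamma_x^{-\gamma}\le\int_0^\Gamma y^{-\gamma}\,dy\le2\Gamma^{1-\gamma}.
$$

Hölder's inequality then gives

$$
\sum_xc(x)\zeta_x^i\le\Xi^{1/(2t)}\Big(\sum_xc(x)\Gamma_x^{-\gamma}\Big)^{1-1/(2t)}\le2\,\Xi^{1/(2t)}\Gamma^{1/2}.
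$$

Raising this to the power $t$ and applying the Cauchy–Schwarz inequality yields $\mathbb E(\sum_xU_x^i)^t\le C_t\mathbb E\Gamma^t$. With (13), this proves (11).

We now construct the weights $u_x$. Assume that $\varphi>0$, since otherwise there is nothing to prove. Choose the finite set $D$ so that $\mathbb P(V\not\subseteq D\cup\{z\})\le\varphi/2$. We seek weights satisfying

$$
\mathbb Eu_x\le\frac{\varphi}{N},\qquad \sum_{x\in D}\mathbb Eu_x=\frac\varphi2,\qquad \sum_{x\in D'}u_x\le\psi(|D'|)\quad\text{for all }D'\subseteq D. \tag{14}
$$

Their existence is an instance of polymatroid duality (Edmonds 1970), and we derive it from the max-flow min-cut theorem.

Form a network with a source, a sink, a node for each $x\in D$, and a node $(E,k)$ for each $E\subseteq D$ and $1\le k\le N$. Put $\omega(E,k)=N^{-a}\,\mathbb P(V\cap D=E)\,\mathbb P(K=k)$. The arcs run

- from the source to $(E,k)$, with capacity $k\,\omega(E,k)$;
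- from $(E,k)$ to each $x\in E$, with capacity $\omega(E,k)$;
- from each $x$ to the sink, with capacity $\varphi/N$.

Consider a cut, and let $A'\subseteq D$ be the set of state nodes on its source side. The node $(E,k)$ contributes at least $\omega(E,k)\min(k,|E\setminus A'|)$ to the cut. By (2), the capacity of the cut is at least

$$
|A'|\varphi/N+\mathbb E\psi\big(|(V\cap D)\setminus A'|\big).
$$

If $|A'|\ge N$, the first term is at least $\varphi$. Otherwise the second term is at least $F(A'\cup\{z\})-\varphi/2\ge\varphi/2$. Hence there is a flow of value exactly $\varphi/2$.

On the event $\{V\cap D=E\}$, let $u_x$ be the total flow from the nodes $(E,\cdot)$ into $x$, divided by $\mathbb P(V\cap D=E)$. Then $\mathbb Eu_x$ is the flow through $x$, which gives the first two parts of (14). The node $(E,k)$ sends at most $\omega(E,k)\min(k,|D'|)$ into $D'$, so (2) gives the third.

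We need three moment bounds for the corresponding $U_x$. Let $\Lambda=\sum_xu_x$. Then $\Lambda\le1$ and $\mathbb E\Lambda=\varphi/2$, so (11) implies that

$$
\mathbb E\Big(\sum_xU_x\Big)^p\le C_p\varphi . \tag{15}
$$

If $p\le2$, then $u_x\le\psi(1)=1/N$, and hence $\mathbb Eu_x/h(x)\le1/N$. Since $\mathbb E[\zeta_x^p\mid x\in V]\le\mathbb E(1+\mathcal E)^2=5$,

$$
\sum_x\mathbb EU_x^p\le5\sum_xh(x)\Big(\frac{\mathbb Eu_x}{h(x)}\Big)^p\le5N^{1-p}\varphi . \tag{16}
$$

If $p>2$, then by (14) the $j$th largest weight is at most $\psi(j)/j\le N^{-a}j^{a-1}$. When $\Lambda>0$, split the ordered weights at the real number $j_0=N\Lambda^{1/a}$. This gives

$$
\sum_xu_x^2\le\frac{N^{-2a}j_0^{2a-1}}{2a-1}+\Lambda N^{-a}j_0^{a-1}=\frac{p\,\Lambda^{2/p}}{N},
$$

where we used $2a-1=1/(p-1)$ and $2-1/a=2/p$. Applying (11) with $i=2$ and $t=p/2$, we obtain

$$
\mathbb E\Big(\sum_xU_x^2\Big)^{p/2}\le C_pN^{-p/2}\varphi . \tag{17}
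$$

We can now define the two random rewards. Assume that $N\ge10^5$, and put $m=N/1000$. Under hypothesis $\theta\in\{0,1\}$, let $(\xi_x:x\in S)$ be iid, independent of the chain, with the following law.

- If $p\le2$, then $\xi_x=m$ with probability $\theta/m$, and $\xi_x=0$ otherwise.
- If $p>2$, then $\xi_x=\pm\sqrt m$ with probabilities $(1\pm\theta/\sqrt m)/2$.

In each case $\xi_x$ has mean $\theta$ and variance at most $m$. Set $f(x)=\xi_x\,\mathbb Eu_x/\nu(x)$ on $D$, and $f=0$ elsewhere. Then

$$
Y(f)=\sum_x\xi_xU_x,\qquad \kappa(f)=\sum_x\xi_x\,\mathbb Eu_x .
$$

By (14), $\kappa(f)$ has mean $\theta\varphi/2$ and variance at most $m\varphi^2/(2N)$. Chebyshev's inequality shows that it deviates from its mean by $\varphi/8$ or more with probability at most $0.032$.

To bound the size of the cycle reward, write $Y(f)=\theta\sum_xU_x+\sum_x(\xi_x-\theta)U_x$ and condition on the cycle. If $p\le2$, then (8) bounds the $p$th absolute moment of the second sum by $4m^{p-1}\sum_xU_x^p$. If $p>2$, then $|\xi_x-\theta|\le2\sqrt m$, and integrating Hoeffding's tail inequality gives the bound $C_p(m\sum_xU_x^2)^{p/2}$. By (15)–(17), the average of $\|Y(f)\|_p^p$ over $\xi$ is thus at most $C_p\varphi$.

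Markov's inequality now provides a constant $C^*\ge1$, depending only on $p$, such that under either hypothesis

$$
|\kappa(f)-\theta\varphi/2|<\varphi/8\quad\text{and}\quad\|Y(f)\|_p\le C^*\varphi^{1/p} \tag{18}
$$

hold together with probability at least $0.9$.

Consider an algorithm that makes at most $n\le N/10^5=m/100$ evaluations. We may suppose that it evaluates exactly $n$ distinct states and is told $\xi_x$ at each. Whatever its rule for choosing states, the successive answers are iid and independent of its internal randomization. The total variation distance between the laws of its output under the two hypotheses is therefore at most that between the two laws of $n$ iid answers.

For $p\le2$, this distance is at most $n/m\le0.01$. For $p>2$, one answer has chi-squared divergence $1/m$, so the distance is at most $\frac12((1+1/m)^n-1)^{1/2}<0.06$. Consequently, the two error probabilities of any test for $\theta$ sum to at least $0.94$.

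Suppose that, for each $f$, the output lies within $\varepsilon\|Y(f)\|_p$ of $\kappa(f)$ with probability at least $2/3$. Declare $\theta=1$ when the output exceeds $\varphi/4$. If $\varepsilon C^*\varphi^{1/p}<\varphi/8$, then by (18) this test errs with probability at most $1/3+0.1$ under each hypothesis. These probabilities sum to less than $0.94$, which is a contradiction. Hence $\varepsilon\ge\Phi(N)/(8C^*)$.

For stationary expectations, take $r=f$ and multiply the estimate of $\pi r$ by the known number $\mathbb E\tau$. On the event (18), we have $|\kappa(f)|\le\varphi$, and so

$$
\|Z(r)\|_p\le\|Y(f)\|_p+\beta|\kappa(f)|\le C^*\varphi^{1/p}\big(1+\beta\Phi(N)\big).
$$

The same test applies with this larger bound. Adding a sufficiently large deterministic constant makes all the rewards nonnegative without changing $Z(r)$. This completes the proof of the following result.

**Theorem 2** *For each $p\in(1,\infty)$ there is a constant $c_p>0$ with the following property. Let $X$ be any irreducible recurrent chain, let $N\ge10^5$, and consider any algorithm that knows $P$ and evaluates the reward at no more than $N/10^5$ states.*

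*(a) Suppose that, for every finitely supported $f$, the algorithm estimates $\kappa(f)$ to within $\varepsilon\|Y(f)\|_p$ with probability at least $2/3$. Then $\varepsilon\ge c_p\Phi(N)$.*

*(b) Suppose that $\mathbb E\tau^p<\infty$ and that, for every bounded $r\ge0$, the algorithm estimates $\pi r$ to within $\varepsilon\|Z(r)\|_p/\mathbb E\tau$ with probability at least $2/3$. Then*

$$
\varepsilon\ge\frac{c_p\,\Phi(N)}{1+\beta\Phi(N)} .
$$

Parts (a) of the two theorems match, up to constant factors in the budget and the error, for every irreducible recurrent chain. Parts (b) match in the same sense whenever $2600\beta\Phi(N)\le1$. If $\mathbb E\tau^p<\infty$, this condition holds for all sufficiently large $N$.

## 4 ADAPTIVE COSIMLA FOR STATIONARY DISTRIBUTIONS AND MARKOV JUMP PROCESSES

The states chosen in Section 2 do not depend on the reward, and $\hat\kappa(f)$ is a linear function of $f$ with nonnegative coefficients. When $\hat\kappa(e)>0$, the algorithm therefore defines a probability distribution

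$$
\hat\pi(x)=\hat\kappa(I_{\{x\}})/\hat\kappa(e)
$$

supported on at most $62N$ states, and $\hat\alpha=\hat\pi r$. A single run thus serves all rewards, with the guarantee of Theorem 1 holding for each one separately.

Now consider an irreducible, nonexplosive, positive recurrent Markov jump process with jump rates $\lambda(x)\in(0,\infty)$. Its embedded chain is recurrent. Define $Y$, $\kappa$ and $\Phi$ through that chain, and put $\tilde e=1/\lambda$. When $\pi|r|<\infty$, we have $\alpha=\pi r=\kappa(r\tilde e)/\kappa(\tilde e)$; see (Norris 1997). Set

$$
\hat\alpha=\frac{\hat\kappa(r\tilde e)}{\hat\kappa(\tilde e)},\qquad \tilde Z=Y\big((r-\alpha)\tilde e\big),\qquad \tilde\beta=\frac{\|Y(\tilde e)\|_p}{\kappa(\tilde e)} .
$$

Suppose that $\|\tilde Z\|_p$ and $\tilde\beta$ are finite and that $2600\tilde\beta\Phi(N)\le1$. Applying (9) to $(r-\alpha)\tilde e$ and to $\tilde e$ shows that

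$$
|\hat\alpha-\alpha|\le2600\,\Phi(N)\|\tilde Z\|_p/\kappa(\tilde e)
$$

with probability at least $4/5$. Taking $r=\lambda f$ in Section 3 gives Theorem 2(b) with $\tilde Z$, $\tilde\beta$ and $\kappa(\tilde e)$ in place of $Z(r)$, $\beta$ and $\mathbb E\tau$, under the assumption $\tilde\beta<\infty$.

Since $V$ is almost surely finite, $\Phi(N)\to0$ by bounded convergence. These conclusions therefore apply even when the embedded chain is null recurrent, a case excluded in (Zheng, Infanger, and Glynn 2022).

## 5 EXAMPLES

Consider first the birth-death queue used in (Zheng, Infanger, and Glynn 2022), with $z=0$ and with ratio $\rho<1$ of upward to downward probabilities. The gambler's ruin formula shows that $h(x)$ is of exact order $\rho^x$. Every center of size at most $N$ omits one of $0,\dots,N$, while $\{0,\dots,N-1\}$ is admissible. Hence

$$
h(N)\le N^a\varphi\le\sum_{x\ge N}h(x),
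$$

and $\Phi(N)$ is of exact order $N^{-(1-1/s)}\rho^{N(1-1/p)}$.

Next, let $p\le2$, and suppose that the probabilities $\mathbb P(x\in V)$, $x\in S$, can be listed as $h_1\ge h_2\ge\cdots$, with $z$ first. Any admissible center omits $N$ of the first $2N$ states. It follows that

$$
h_{2N}\le\varphi\le\frac1N\sum_{j>N}h_j .
$$

If $h_j$ is of exact order $j^{-b}$ with $b>1$, then $\Phi(N)$ is of exact order $N^{-b(1-1/p)}$, whatever the remaining structure of the chain.

Suppose now that $S=\mathbb Z_+^d$, that $z=0$, and that each transition changes every coordinate by at most one. Assume that $\mathbb E\tau^p<\infty$. Take $A=\{0,\dots,k-1\}^d$ with $k=\lfloor N^{1/d}\rfloor$. Then $R_A\le\tau I(\tau>k)$, so $F(A)\le N^{-a}k^{a-p}\,\mathbb E\tau^p$. Hence

$$
\Phi(N)=O\big(N^{-(p-1)/d-(1-1/d)(1-1/s)}\big).
$$

In particular, if $\tau$ and $Z(r)$ have finite variance, the error is $O(N^{-1/2-1/(2d)})$ with probability at least $4/5$.

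Our last example shows that choosing a good center is not enough. Let $p>2$, so that $a<1$, and let $N=\ell^2$ for a large even integer $\ell$. From $z$, the chain enters one of $2N^2$ disjoint deterministic loops leading back to $z$. There are $N^2$ short loops with one intermediate state each, and $N^2$ long loops with $\ell$ intermediate states each. The long loops have total probability $\ell^{-a}$, and the choice within each group is uniform. Then $F(\{z\})\le2N^{-a}$, so $\Phi(N)\le2N^{-1/2}$.

Let $f=1$ on half of the short loops, $f=-1$ on the other half, and $f=0$ at $z$ and on the long loops. Adaptive COSIMLA estimates $\kappa(f)$ with error $O(N^{-1/2})$, with probability at least $4/5$.

On the other hand, a center of size $O(N)$ meets only a fraction $O(1/N)$ of the loops. An excursion of the original COSIMLA therefore has reward variance $1-o(1)$ and mean length at least $(1-o(1))\ell^{1-a}$. An expected budget of $O(N)$ steps allows only $O(N\ell^{a-1})$ such excursions. The standard deviation of the resulting estimate of $\kappa(f)$ is at least of order $N^{-1/2+(1-a)/4}$, for every such center.

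## 6 CONCLUSION

Under the moment and budget conditions of Theorems 1 and 2, the quantity (1) describes, chain by chain, the accuracy obtainable from $N$ evaluated states. This accuracy is reached by growing the center along sampled excursions, using linear algebra to pass over states already seen, and abandoning long excursions at a rate matched to the moment assumption.

The optimality is in the worst case over rewards, and it holds up to constants that we have not tried to optimize. It concerns evaluations rather than total running time. Whether the same accuracy can be reached for every chain with nearly linear arithmetic remains open.
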